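# Minimax Off-Policy Interval Estimation with Lipschitz Q-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An interval estimate tells the user of an off-policy evaluation how far it can be trusted. Lipschitz value iteration (Tang et al., 2020) computes such intervals from dependent data when the Q-function is Lipschitz, but only in deterministic environments. We remove this restriction and determine the best achievable length. Our interval is valid in finite samples for stochastic rewards, stochastic transitions and any adaptive rule of data collection. When $n$ transitions cover a domain of dimension $D$, its expected length decays with exponent $\min\{1/2,\ 1/D,\ (1+\theta D)/(D+2)\}$, where $\theta=\log(1/\gamma)/\log\kappa$ compares the discount factor $\gamma$ with a one-step overlap constant $\kappa$. For every finite $\kappa$, this beats the exponent $1/(D+2)$ obtained by estimating the Q-function. We prove a lower bound that matches up to constants, except for a logarithmic factor when $\gamma^2\kappa=1$. For $\kappa>1$, the exponent is also optimal for point estimation, even when the occupancy ratio is bounded.

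## 1 Introduction

Off-policy evaluation (OPE) estimates the expected reward of a target policy from transitions logged under other policies. When deployment is costly, the estimate should come with bounds that hold at the available sample size. These bounds should also tolerate the dependence that arises when the logging policy is itself learning.

Tang et al. (2020) obtain such bounds by assuming that the Q-function is $\eta$-Lipschitz. Their iteration tightens monotonically to an interval of length at most $2\eta\varepsilon_X/(1-\gamma)$, where $\varepsilon_X$ is the covering radius of the data. It needs the Bellman equation to hold exactly at every sample, so it does not apply to random rewards or transitions.

The natural repair is to average nearby samples. In dimension $D$, this slows the rate from about $n^{-1/D}$ to $n^{-1/(D+2)}$, the rate of Lipschitz regression. We show that this loss can often be avoided, and we determine by how much. Our contributions are as follows.

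1. We extend the monotonicity and covering-radius theorems of Tang et al. to stochastic environments (Theorems 3 and 4). Without noise, we recover their interval and their bound.
2. We add a single forward pass over the data, which reduces the expected length to the orders below (Theorem 5). No continuity of the reward, transition or policy is required.
3. We prove matching lower bounds for intervals (Theorem 6). In the first two rows, the exponent is also optimal for point estimators (Theorem 7).

| Overlap condition | Data | Optimal expected length |
|---|---|---|
| None | adaptive | $n^{-1/(D+2)}$ |
| One-step overlap $\kappa$, with $\gamma^2\kappa\ne1$ | i.i.d. | $n^{-1/2}+n^{-1/D}+n^{-(1+\theta D)/(D+2)}$ |
| Bounded transition density | adaptive | $n^{-1/2}+n^{-1/D}$ |

All rows assume that the data cover the domain. The conditions in the table affect only the length of the interval, and are not needed for its validity.

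**Related Work** The closest stochastic successor of Tang et al. is Feng et al. (2021), whose data model we adopt. Their bounds use weights from a reproducing kernel space, and their $n^{-1/2}$ length guarantee asks the occupancy ratio to lie in that space. Weight-based intervals also appear in Jiang and Huang (2020). Doubly robust and fitted-ratio methods likewise need to estimate or model the ratio (Kallus and Uehara, 2022; van der Laan and Kallus, 2026).

Another line estimates the Q-function, for which $1/(D+2)$ is the optimal exponent at Lipschitz smoothness (Chen and Qi, 2022; Zhao and Lai, 2023). That exponent also appears in recent results on policy learning from adaptive data (Haußmann et al., 2026). Under realizability alone, Jia et al. (2024) show that coverage in an aggregated model governs OPE. Amortila et al. (2026) obtain a dimension-free leading term for linear features, with a remainder and burn-in that may depend on the feature dimension. We need to use on the order of $n$ cells, where such remainders matter. To our knowledge, no earlier result improves on the exponent $1/(D+2)$ in stochastic MDPs under our assumptions, or identifies the optimal one.

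Several ingredients come from earlier work:

- Averaged Lipschitz backups appear in Pazis and Parr (2013).
- Joining nearby transitions into artificial trajectories is due to Fonteneau et al. (2013), who assume Lipschitz dynamics. See also Giegrich et al. (2023).
- Xie et al. (2019) propagate marginals forward, Deshpande et al. (2018) use predictable weights for adaptive data, and matching at successive scales goes back to Dudley (1969).
- Bias-aware intervals and their two-point lower bounds follow Donoho (1994), Low (1997) and Armstrong and Kolesár (2021).
- Exponents that compare overlap with forgetting occur in partially observed problems (Hu and Wager, 2023).
- The hidden subset in Appendix A.5 adapts Foster et al. (2022) and Jia et al. (2024).

## 2 Background and Problem Settings

**Markov Decision Process** Let $\mathcal X=\mathcal S\times\mathcal A$ be a compact space with metric $d$ and diameter at most one. At $x=(s,a)$, the reward and next state $(r,s')$ have an unknown law $P(\cdot\mid x)$, with bounded mean reward. The target policy $\pi$, the initial law $\mu_0$ and the discount factor $\gamma\in(0,1)$ are known. We treat integrals against $\pi$ and $\mu_0$ as exact.

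Write $\mathcal P^\pi$ for the state-action kernel under $\pi$, $\mu_{0,\pi}$ for the initial state-action law, and $\nu(f)=\int f\,d\nu$. The expected reward is $R^\pi=R[Q^\pi]$, where $R[Q]=\mu_{0,\pi}(Q)$.

**Q-function and Bellman Residuals** We observe $(x_i,r_i,s_i')_{i=1}^n$ in the order of collection. Let $p_i$ be the law of $(s_i',a')$ with $a'\sim\pi(\cdot\mid s_i')$, and define
$$\widehat{\mathcal B}_iQ=r_i+\gamma p_i(Q),\qquad \Delta_i(Q)=Q(x_i)-\widehat{\mathcal B}_iQ .$$
Let $\mathcal F_\eta$ be the set of $\eta$-Lipschitz functions on $\mathcal X$.

**Black Box Interval Estimation** Validity will rest on one assumption, with known $\eta>0$ and $\sigma\ge0$.

**Assumption 1.** *Given $x_i$ and all earlier transitions, $(r_i,s_i')\sim P(\cdot\mid x_i)$. Moreover, $Q^\pi\in\mathcal F_\eta$, and at every $x$ the noise $\epsilon=r+\gamma\mathbb E_{a'\sim\pi(\cdot|s')}Q^\pi(s',a')-Q^\pi(x)$ satisfies $\mathbb E e^{\lambda\epsilon}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.*

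Deterministic environments have $\sigma=0$. For rewards in $[0,1]$, Hoeffding's lemma allows $\sigma=(1+\eta)/2$. An interval is **$\delta$-valid** if it contains $R^\pi$ with probability at least $1-\delta$ for every MDP and every rule for choosing the $x_i$ that satisfy Assumption 1.

## 3 Main Method

### 3.1 Motivation and Optimization Framework

Individual residuals $\Delta_i(Q^\pi)$ no longer vanish, but suitable weighted sums are small. Call weights $w_1,\dots,w_n$ *predictable* if each $w_i$ depends only on $x_i$ and the earlier transitions.

**Lemma 1.** *Under Assumption 1, let $w_i\in[0,1]$ be predictable, and fix $v,\ell>0$. With probability at least $1-2e^{-\ell}$,*
$$\Big|\sum_iw_i\Delta_i(Q^\pi)\Big|\le\sigma\sqrt{\ell/2}\,\Big(\sqrt v+\frac{\|w\|_2^2}{\sqrt v}\Big).\tag{1}$$

Each choice of weights gives a linear constraint on $Q$. We bound the largest and smallest values of $R[Q]$ over the functions in $\mathcal F_\eta$ that satisfy two kinds of constraints. Local averages control $Q$ everywhere. One further constraint is tailored to the single number $R[Q]$, and it is responsible for the faster rate.

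### 3.2 Optimization in Lipschitz Function Space

**Local constraints** For $j,k\in[n]$ and $h\in\{1/n,2/n,\dots,1\}$, consider the first $k$ indices $i\ge j$ with $d(x_i,x_j)\le h$. When $k$ such indices exist, we call this set a *window*. Every singleton is a window, and so is $[n]$. Put
$$b_W=\sigma\sqrt{2\ell_n/|W|},\qquad \ell_n=\log(4n^3/\delta).$$
We require the average residual on each window $W$ to lie in $[-b_W,b_W]$. This leads to the updates
$$
\begin{aligned}
\overline Q_{t+1}(x)&=\min_W\Big\{\frac1{|W|}\sum_{i\in W}\big[\widehat{\mathcal B}_i\overline Q_t+\eta d(x,x_i)\big]+b_W\Big\},\\
\underline Q_{t+1}(x)&=\max_W\Big\{\frac1{|W|}\sum_{i\in W}\big[\widehat{\mathcal B}_i\underline Q_t-\eta d(x,x_i)\big]-b_W\Big\}.
\end{aligned}\tag{2}
$$
We start from the constants $\big(r_1\pm(\eta+b_{\{1\}})\big)/(1-\gamma)$, and denote the limits by $\overline Q$ and $\underline Q$.

**A constraint for the expected reward** We move the initial mass onto nearby samples, follow their observed transitions, discount, and repeat with later data. Each sample receives its mass before its outcome is read. Mass that finds too few nearby samples tries again in the next block, at a coarser scale.

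> **Algorithm 1: Forward Sweep**
>
> **Input:** disjoint blocks $I_{t,j}$ of consecutive indices, for $0\le t<T$ and $0\le j<J$, placed in lexicographic order; finite partitions $\Pi_{t,j}$ of $\mathcal X$; integer quotas $k_{t,j}\ge1$. All are fixed in advance.
>
> **Initialize** $\nu_{0,0}=\mu_{0,\pi}$, and $\xi_i=0$ for all $i$. Write $w_i=\xi_i(\mathcal X)$.
>
> **For** each stage $t=0,\dots,T-1$:
>
> 1. For each level $j=0,\dots,J-1$, go through $I_{t,j}$ in order. If $x_i$ is among the first $k_{t,j}$ points of this block in its cell $c\in\Pi_{t,j}$, set $\xi_i=\nu_{t,j}|_c/k_{t,j}$. At the end of the block, set $\nu_{t,j+1}=\nu_{t,j}-\sum_{i\in I_{t,j}}\xi_i$.
> 2. Set $\nu_{t+1,0}=\gamma\sum_j\sum_{i\in I_{t,j}}w_ip_i$.
>
> **Return** the weights $w$, the transport cost $\Gamma=\sum_i\int d(x,x_i)\,\xi_i(dx)$, and the leftover measure $\nu_{\rm out}=\nu_{T,0}+\sum_{t<T}\nu_{t,J}$.

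**Proposition 2.** *The weights are predictable and lie in $[0,1]$. For every $Q\in\mathcal F_\eta$,*
$$\Big|R[Q]-\nu_{\rm out}(Q)-\sum_iw_ir_i-\sum_iw_i\Delta_i(Q)\Big|\le\eta\Gamma.\tag{3}$$

From now on, $\ell=\log(4/\delta)$. Fix $v>0$ in advance and let $b$ be the right side of (1), with $b=0$ if $\sigma=0$. Our interval is $I=[\underline R,\overline R]$, where
$$
\begin{aligned}
\overline R&=\min\Big\{R[\overline Q],\ \sum_iw_ir_i+\nu_{\rm out}(\overline Q)+\eta\Gamma+b\Big\},\\
\underline R&=\max\Big\{R[\underline Q],\ \sum_iw_ir_i+\nu_{\rm out}(\underline Q)-\eta\Gamma-b\Big\}.
\end{aligned}\tag{4}
$$
Its length is $|I|=(\overline R-\underline R)_+$.

### 3.3 Convergence Analysis

As in the deterministic method, the iteration converges linearly and can be stopped at any time. All proofs are in the appendix.

**Theorem 3.** *The iterates (2) belong to $\mathcal F_\eta$, and $\overline Q_t\downarrow\overline Q$ and $\underline Q_t\uparrow\underline Q$. We have*
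$$\|\overline Q_t-\overline Q\|_\infty\le\frac{\gamma^t}{1-\gamma}\|\overline Q_1-\overline Q_0\|_\infty,$$
*and likewise for $\underline Q_t$. For any inputs to Algorithm 1, the interval $I$ is $\delta$-valid. It remains so if $\overline Q,\underline Q$ are replaced by any of their iterates.*

*If $\sigma=0$, then $I=[R[\underline Q],R[\overline Q]]$ is the interval of Tang et al. (2020).*

### 3.4 Tightness of the Bounds

Our first bound holds for every data set. Let $\varepsilon_k$ be the supremum, over $x\in\mathcal X$, of the distance from $x$ to its $k$-th nearest sample. Thus $\varepsilon_1$ is the covering radius.

**Theorem 4.** *Both $|I|$ and $\sup_x(\overline Q-\underline Q)(x)$ are at most*
$$\frac{2}{1-\gamma}\sup_x\min_W\Big\{\frac{\eta}{|W|}\sum_{i\in W}d(x,x_i)+b_W\Big\}.\tag{5}$$
*For $\sigma=0$, this equals $2\eta\varepsilon_1/(1-\gamma)$. In general, it is at most*
$$\frac{2}{1-\gamma}\min_{k\in[n]}\Big\{\eta\Big(3\varepsilon_k+\frac1n\Big)+\sigma\sqrt{\frac{2\ell_n}{k}}\Big\}.$$

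When $\varepsilon_k\asymp(k/n)^{1/D}$ and $\sigma>0$, this gives the regression rate $(\log n/n)^{1/(D+2)}$. To quantify the gain from the sweep, we describe how the data cover the domain and how quickly the target policy can concentrate mass.

**Assumption 2 (coverage).** *There are $D,L\ge1$ and a probability measure $\mu$ that gives every closed ball of radius $h\in(0,1]$ a mass between $h^D/L$ and $Lh^D$. The conditional law of each $x_i$, given the earlier transitions, is at least $\mu/L$.*

**Assumption 3 (overlap of order $\kappa$).** *One of the following cases holds.*

- *Case $\kappa=1$: $\mu_{0,\pi}\le L\mu$, and $\mathcal P^\pi(x,\cdot)\le L\mu$ for every $x$.*
- *Case $1<\kappa<\infty$: $\mu_{0,\pi}\le L\mu$ and $\mu\mathcal P^\pi\le\kappa\mu$, and the transitions are i.i.d. with $x_i\sim\mu$.*
- *Case $\kappa=\infty$: no condition is imposed.*

The first case allows a single trajectory on a cube with finitely many actions, when the initial and transition densities are bounded above and below. The behavior policy may then evolve arbitrarily, provided its action probabilities stay bounded away from zero. In the second case, $\mu\mathcal P^\pi\le\kappa\mu$ holds whenever $\mu$ is stationary for a behavior policy $\pi_b$ with $\pi\le\kappa\pi_b$.

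For $n>\sigma^2/\eta^2$, define
$$\theta=\frac{\log(1/\gamma)}{\log\kappa}\in[0,\infty],\qquad h_*=\Big(\frac{\sigma^2}{\eta^2n}\Big)^{1/(D+2)}<1,$$
$$\omega_n=\eta\,n^{-1/D}+\sigma\,n^{-1/2}+\eta\,h_*^{1+\theta D}.\tag{6}$$
The last term is zero when $\kappa=1$. The next two theorems are our main result.

**Theorem 5 (upper bound).** *Suppose Assumptions 1–3 hold, and use the schedule of Section 4.1. There are $C$ and $n_0$, depending only on $(\gamma,\kappa,D,L)$, such that for $n\ge n_0$, $n>\sigma^2/\eta^2$ and $\gamma^2\kappa\ne1$,*
$$\mathbb E|I|\le C\sqrt{\log(4/\delta)}\;\omega_n.$$
*If $\gamma^2\kappa=1$, the bound holds with the second term of (6) multiplied by $\log n$.*

**Theorem 6 (lower bound).** *Fix an integer $D\ge1$, $\gamma\in(0,1)$ and $\kappa\in[1,\infty]$. There are $L$ and $c>0$ with the following property. For all $\eta>0$, $\sigma\ge0$ and $n>\sigma^2/\eta^2$, there is an instance satisfying Assumptions 1–3 on which every $\delta$-valid interval with $\delta\le1/4$ has expected length at least $c\,\omega_n$.*

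*For $1<\kappa<\infty$, the same bound holds when the data form a stationary, geometrically mixing trajectory of a known behavior policy with $\pi\le\kappa\pi_b$.*

For fixed $\eta,\sigma>0$, the optimal exponent is therefore
$$\min\Big\{\frac12,\ \frac1D,\ \frac{1+\theta D}{D+2}\Big\}.\tag{7}$$
If $D\ge2$ and $\theta>2/D^2$, the optimal length is $n^{-1/D}$, so noise has no effect on the rate.

The theorems also sharpen the deterministic analysis. Taking $\sigma=0$ and $\kappa=\infty$ shows that the original interval of Tang et al. has the optimal expected length $O(n^{-1/D})$ under Assumption 2. For uniform samples on a cube, their covering-radius bound gives only $(\log n/n)^{1/D}$.

Theorem 6 uses validity under every collection rule, and its instance may have an unbounded occupancy ratio. For $\kappa>1$, neither feature is responsible for the exponent.

**Theorem 7 (point estimation).** *Fix an integer $D\ge1$, $\gamma\in(0,1)$, $\kappa\in(1,\infty]$ and $\eta,\sigma>0$. There are a space $\mathcal X$ and constants $L,c,C>0$ such that the following holds for all large $n$. For every estimator $\widehat R$, even one that knows $\mu$, some instance with i.i.d. data satisfies Assumptions 1–3, has $\mu_{0,\pi}(\mathcal P^\pi)^t\le L\mu$ for all $t$, and obeys*
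$$\Pr\Big(|\widehat R-R^\pi|\ge c\big[n^{-1/D}e^{-C\sqrt{\log n}}+n^{-1/2}+n^{-\frac{1+\theta D}{D+2}}\big]\Big)\ge\frac14 .$$

By Theorems 3 and 5 and Markov's inequality, the midpoint of $I$ attains exponent (7). Hence (7) is also the minimax exponent for estimating $R^\pi$ when $\kappa>1$.

## 4 Practical Considerations

### 4.1 Choosing the Schedule

The sweep uses cells close to the spacing of the data while its mass is spread out. It switches to scale $h_*$ at the first stage where the mass could have concentrated in a cell of that size.

With the convention $\infty^0=\infty$, set
$$T=\Big\lceil\frac{\log n}{\log(1/\gamma)}\Big\rceil,\qquad J=\lceil\log_{16}n\rceil,\qquad \alpha=2^{-D}L^{-2}.$$
Let $t_*$ be the least $t\in\{0,\dots,T-1\}$ with $\kappa^t\ge h_*^{-D}$, or $T$ if there is none. Define
$$g_t=\min\{1+t,\ 1+|t-t_*|,\ \sqrt T\},\qquad m_{t,j}=|I_{t,j}|=\Big\lfloor\frac{n}{10\,g_t^2\,2^j}\Big\rfloor,$$
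$$h_{t,j}=\max\Big\{\Big(\frac{24(t+1)}{\alpha m_{t,j}}\Big)^{1/D},\ h_*\mathbf 1\{t\ge t_*\}\Big\},\qquad k_{t,j}=\Big\lfloor\frac{\alpha m_{t,j}h_{t,j}^D}{2}\Big\rfloor,$$
$$v=\frac1n\sum_{t<T}g_t^2\gamma^{2t}\min\{\kappa^t,h_*^{-D}\}.$$
The value of $v$ is not used when $\sigma=0$. Finally, let $\Pi_{t,j}$ be the Voronoi partition of a maximal set of points with pairwise distances greater than $h_{t,j}$, with ties broken in a fixed order.

### 4.2 Unknown Overlap and Trajectory Data

**Unknown overlap** The schedule depends on $\kappa$ only through $t_*$ and $v$. We may therefore intersect the intervals over all $t_*\in\{0,\dots,T\}$ and all $v\in\{2^l/n:0\le l\le\lceil\log_2n\rceil\}$. A union bound adds $O(\log\log n)$ to $\ell$.

If the prescribed $v$ is at most one, a grid value is within a factor of two of it. Otherwise the largest grid value suffices, because $\|w\|_2^2\le1/(1-\gamma^2)$. Thus Theorem 5 holds without knowledge of $\kappa$, at the cost of a factor $O(\sqrt{\log\log n})$.

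**Trajectory data** Independence is used only when $1<\kappa<\infty$. Suppose instead that the transitions are stationary, with $x_i\sim\mu$ and geometrically decaying $\beta$-mixing coefficients. If we keep every $l$-th transition, the retained sample is within total variation $n\beta(l)$ of an i.i.d. sample (Yu, 1994). This is at most $1/n$ for some $l=O(\log n)$.

The length is bounded deterministically by (8) below, so Theorem 5 holds with $n/\log n$ in place of $n$. By Theorem 6, the resulting exponent is optimal.

## 5 Conclusion

A Lipschitz Q-function suffices for valid off-policy intervals in stochastic environments with adaptively collected data. Under coverage and overlap, the optimal length has order (6), and one forward sweep combined with value iteration attains it. We have not closed the logarithmic gap at $\gamma^2\kappa=1$, optimized the dependence on $1-\gamma$ in Theorem 5, or evaluated the method empirically.

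# Appendix

## A Proofs

### A.1 Validity and Monotonic Convergence

**Proof of Lemma 1.** If $\sigma=0$, the residuals vanish almost surely. Otherwise, Assumption 1 and predictability show that
$$\exp\sum_{i\le m}\Big(\lambda w_i\Delta_i(Q^\pi)-\tfrac12\lambda^2\sigma^2w_i^2\Big)$$
is a supermartingale in $m$. Apply Markov's inequality at $m=n$ with $\lambda=\pm\sqrt{2\ell/(\sigma^2v)}$. ∎

**Proof of Proposition 2.** The measure $\nu_{t,j}$ depends only on blocks before $I_{t,j}$, which gives predictability. At most $k_{t,j}$ samples draw mass from each cell. Hence all measures are nonnegative, and the weights of stage $t$ sum to at most $\gamma^t$.

Summing the updates gives
$$\sum_{t=0}^{T-1}\nu_{t,0}=\sum_i\xi_i+\sum_{t<T}\nu_{t,J},\qquad \sum_{t=1}^{T}\nu_{t,0}=\gamma\sum_iw_ip_i.$$
Subtracting, we get $\mu_{0,\pi}=\nu_{\rm out}+\sum_i(\xi_i-\gamma w_ip_i)$. Integrate $Q$ against this identity. Replacing each $\xi_i(Q)$ by $w_iQ(x_i)$ changes the sum by at most $\eta\Gamma$, and $Q(x_i)-\gamma p_i(Q)=r_i+\Delta_i(Q)$. ∎

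**Proof of Theorem 3.** We treat the upper bound, since the lower bound is symmetric. Let $\mathcal T$ be the upper update in (2). It is monotone and is a $\gamma$-contraction in the supremum norm. Its values are minima of $\eta$-Lipschitz functions, so they lie in $\mathcal F_\eta$. The window $\{1\}$ gives
$$\overline Q_1\le r_1+\gamma\overline Q_0+\eta+b_{\{1\}}=\overline Q_0.$$
Monotone convergence and its rate follow.

Fix a triple $(j,k,h)$. Give weight $1/k$ to each index $i\ge j$ with $d(x_i,x_j)\le h$, until $k$ have been found or the data end. These weights are predictable. Apply Lemma 1 with $v=1/k$ and with $\ell_n$ in place of $\ell$. A union bound over the $n^3$ triples shows that, with probability at least $1-\delta/2$,
$$\Big|\frac1{|W|}\sum_{i\in W}\Delta_i(Q^\pi)\Big|\le b_W\quad\text{for every window }W.$$
On this event, the Lipschitz property gives $Q^\pi\le\mathcal TQ^\pi$. Iterating yields $Q^\pi\le\overline Q\le\overline Q_t$, and symmetrically $Q^\pi\ge\underline Q\ge\underline Q_t$.

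With probability at least $1-\delta/2$, the sweep weights satisfy $|\sum_iw_i\Delta_i(Q^\pi)|\le b$. On the intersection of the two events, (3) shows that $R^\pi\in I$.

If $\sigma=0$, the minimum in (2) is attained at a singleton. Hence
$$\overline Q(x)=\min_i\{\widehat{\mathcal B}_i\overline Q+\eta d(x,x_i)\},$$
which is the fixed-point equation of Tang et al. In particular, $\Delta_i(\overline Q)\le0$ for every $i$. Applying (3) to $\overline Q$ shows that the first entry attains the minimum in (4). ∎

### A.2 The Covering-Radius Bound

**Proof of Theorem 4.** Let $G=\sup_x(\overline Q-\underline Q)(x)$. Using the same window in both fixed-point equations gives
$$(\overline Q-\underline Q)(x)\le\gamma G+\frac{2\eta}{|W|}\sum_{i\in W}d(x,x_i)+2b_W.$$
Minimize over $W$ and take the supremum over $x$. This bounds $G$ by (5), and $|I|\le G_+$. When $\sigma=0$, the best window is the nearest sample.

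For the last claim, fix $x$ and $k$. Let $j$ be the earliest index among the $k$ nearest samples to $x$. All of these samples are within $\min\{2\varepsilon_k,1\}$ of $x_j$. Round this radius up to a grid value $h\le2\varepsilon_k+1/n$. The window for $(j,k,h)$ then exists, and its points are within $3\varepsilon_k+1/n$ of $x$. ∎

Taking $W=[n]$ in (5) also gives the deterministic bound
$$|I|\le G_+\le\frac{2}{1-\gamma}\Big(\eta+\sigma\sqrt{2\ell_n/n}\Big)\le C\sqrt\ell\,(\eta+\sigma).\tag{8}$$

### A.3 Tightness of the Forward Sweep

**Proof of Theorem 5.** Constants depend only on $(\gamma,\kappa,D,L)$. By (4) and (8),
$$|I|\le C\sqrt\ell\,(\eta+\sigma)\,\nu_{\rm out}(\mathcal X)+2\eta\Gamma+2b.\tag{9}$$
We bound the expectation of each term.

**Step 1: the schedule.** We have
$$\sum_{t<T}g_t^{-2}\le\frac{\pi^2}6+\Big(\frac{\pi^2}3-1\Big)+1<5,$$
so the blocks fit in $[n]$. For $j<J$, we have $2^j\le n^{1/4}$, and $g_t^2\le T=O(\log n)$. Thus, for $n\ge n_0$,
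$$m_{t,j}\ge\frac{n}{20g_t^22^j},\qquad h_{t,j}\le1,\qquad k_{t,j}\ge\frac{\alpha m_{t,j}h_{t,j}^D}{4}.\tag{10}$$

A Voronoi cell at scale $h$ contains the closed ball of radius $h/2$ about its center and lies in the ball of radius $h$. It therefore has diameter at most $2h$ and $\mu$-mass at most $Lh^D$. Given the past, each sample falls in it with probability at least $\alpha h^D$.

Condition on everything before $I_{t,j}$. The number of points of this block in a fixed cell stochastically dominates a binomial variable with mean $\alpha m_{t,j}h_{t,j}^D\ge24(t+1)$. The quota is at most half this mean. Chernoff's bound gives
$$\Pr(\text{the cell receives fewer than }k_{t,j}\text{ points}\mid\text{past})\le e^{-3(t+1)}\le16^{-(t+1)}.\tag{11}$$

**Step 2: a particle representation.** Using auxiliary randomness independent of the data, start a particle at $Y_0\sim\mu_{0,\pi}$. At level $j$ of stage $t$, it draws a ticket $u$ uniformly from $[k_{t,j}]$.

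If its cell receives at least $u$ points of $I_{t,j}$, the particle *takes* the index $i$ of the $u$-th point. It then moves to $Y_{t+1}\sim p_i$ and begins the next stage. Otherwise, it proceeds to level $j+1$. A particle that reaches level $J$ is removed.

Induction over the updates of Algorithm 1 gives
$$
\begin{aligned}
\nu_{t,j}&=\gamma^t\Pr(Y_t\in\cdot\,,\ \text{level }j\text{ of stage }t\text{ is reached}\mid\text{data}),\\
\xi_i&=\gamma^t\Pr(Y_t\in\cdot\,,\ i\text{ is taken}\mid\text{data})\qquad(i\in I_{t,j}).
\end{aligned}
$$
A particle passes a level only if its cell misses the quota. Given $Y_t$ and everything before stage $t$, repeated use of (11) therefore yields
$$\Pr(\text{level }j\text{ is reached})\le16^{-(t+1)j}.\tag{12}$$

**Step 3: leftover mass and transport cost.** By (12),
$$\mathbb E\,\nu_{\rm out}(\mathcal X)\le\gamma^T+\sum_{t<T}\gamma^t16^{-J}\le C/n.\tag{13}$$
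If $t_*<T$, its definition gives
$$\gamma^{t_*}\le h_*^{\theta D}.\tag{14}$$
For finite $\kappa$, this follows from $\gamma=\kappa^{-\theta}$. For $\kappa=\infty$, both sides are one. By (10) and $g_t\le1+t$,
$$h_{t,j}\le C\Big(\frac{(t+1)^32^j}{n}\Big)^{1/D}+h_*\mathbf 1\{t\ge t_*\}.$$
Consequently,
$$\mathbb E\,\Gamma\le\sum_{t<T}\gamma^t\sum_{j<J}16^{-j}\,2h_{t,j}\le C\big(n^{-1/D}+h_*^{1+\theta D}\big).\tag{15}$$
This proves the theorem when $\sigma=0$. Assume from now on that $\sigma>0$.

**Step 4: the weights and the first collision.** Run two particles $Y,Y'$ independently given the data. Let $\tau$ be the first stage at which they take the same index, with $\tau=\infty$ if there is none. For an index $i$ of stage $t$, the conditional probability that both take $i$ is $w_i^2/\gamma^{2t}$. Hence
$$\mathbb E\|w\|_2^2\le\sum_{t<T}\gamma^{2t}\Pr(\tau\le t)\le\frac1{1-\gamma^2}\sum_{t<T}\gamma^{2t}\Pr(\tau=t).\tag{16}$$
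It thus suffices to follow the particles until their first collision.

Let $q_{t,j}$ be the probability that $\tau\ge t$, both particles begin stage $t$, and $Y_t,Y_t'$ lie in the same cell of $\Pi_{t,j}$. A collision at level $j$ also requires reaching that level and drawing equal tickets there. By (12),
$$\Pr(\tau=t)\le\sum_{j<J}16^{-j}\,\frac{q_{t,j}}{k_{t,j}}.\tag{17}$$
We claim that
$$q_{t,j}\le C\min\{1,\ \kappa^th_{t,j}^D\}.\tag{18}$$

*Case $\kappa=\infty$.* The claim follows from $q_{t,j}\le1$.

*Case $\kappa=1$.* At $t=0$, the positions are independent with law at most $L\mu$, so $q_{0,j}\le L^2h_{0,j}^D$.

For $t\ge1$, let $E_i$ be the event that, at stage $t-1$, one particle takes $i$ and the other takes a smaller index. Both $E_i$ and the other particle's new position are determined before the outcome of sample $i$ is revealed. Given that information, the particle taking $i$ moves according to $\mathcal P^\pi(x_i,\cdot)\le L\mu$. It lands in the other's cell with probability at most $L^2h_{t,j}^D$. The events $E_i$ are disjoint and cover the event defining $q_{t,j}$, so (18) follows.

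*Case $1<\kappa<\infty$.* Let $c_{t,j}(y)$ be the cell of $y$ in $\Pi_{t,j}$. Define
$$K_{t,j}(y,\cdot)=\mu\big(\cdot\mid c_{t,j}(y)\big)\mathcal P^\pi,\qquad e_t=4^{-(t+1)},\qquad K_t=\sum_{j<J}e_t^{\,j}K_{t,j}.$$
The samples of stage $t$ are independent of the earlier history. Fix $Y_t=y$ and $Y_t'=y'$. Condition further on the tickets and on the cell of each sample of this stage, in its own block's partition. This determines the levels $j,j'$ at which the particles take indices, and the indices themselves.

Under this conditioning, the samples remain independent, and each $x_i$ has law $\mu$ conditioned on its cell. If the two indices differ, the new positions therefore have law $K_{t,j}(y,\cdot)\otimes K_{t,j'}(y',\cdot)$. By (12), the pair of levels $(j,j')$ has probability at most
$$e_t^{2\max\{j,j'\}}\le e_t^{\,j+j'}.$$
Thus the transition kernel of the pair, restricted to survival without collision, is at most $K_t\otimes K_t$.

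Put $\lambda_t=\mu_{0,\pi}K_0\cdots K_{t-1}$. By induction, the law of $(Y_t,Y_t')$ restricted to survival and $\{\tau\ge t\}$ is at most $\lambda_t\otimes\lambda_t$. If a measure satisfies $\lambda\le M\mu$, then
$$\lambda K_{t,j}=\Big(\sum_{c\in\Pi_{t,j}}\lambda(c)\,\mu(\cdot\mid c)\Big)\mathcal P^\pi\le M\mu\mathcal P^\pi\le M\kappa\mu.$$
Since $\prod_t(1-e_t)\ge1-\sum_te_t=2/3$, we obtain $\lambda_t(\mathcal X)\le\frac32$ and $\lambda_t\le\frac32L\kappa^t\mu$. Therefore
$$q_{t,j}\le\sum_{c\in\Pi_{t,j}}\lambda_t(c)^2\le\tfrac94L^2\kappa^th_{t,j}^D,$$
which completes the proof of (18).

For $t<t_*$, we have $\kappa^t<h_*^{-D}$. For $t\ge t_*$, we have $h_{t,j}\ge h_*$. Combining these facts with (10), (17) and (18) gives
$$\Pr(\tau=t)\le C\sum_{j<J}16^{-j}\,\frac{\min\{\kappa^t,h_{t,j}^{-D}\}}{m_{t,j}}\le\frac{Cg_t^2}{n}\min\{\kappa^t,h_*^{-D}\}.$$
By (16), $\mathbb E\|w\|_2^2\le Cv$. Hence
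$$\mathbb E\,b\le C\sigma\sqrt{\ell v}.\tag{19}$$

**Step 5: the size of $v$.** If $\gamma^2\kappa<1$, then $g_t\le1+t$ gives $v\le C/n$. If $\gamma^2\kappa=1$, then $g_t^2\le T$ gives $v\le T^2/n$.

Suppose that $\gamma^2\kappa>1$, so that $\theta<1/2$. Put $H=h_*^{(2\theta-1)D}$. For $t_*\le t<T$, inequality (14) gives
$$\gamma^{2t}h_*^{-D}\le\gamma^{2(t-t_*)}H.$$
For $t<t_*$, we use $\gamma^2\kappa=\kappa^{1-2\theta}$ and $\kappa^{t_*-1}<h_*^{-D}$ to get
$$(\gamma^2\kappa)^t\le(\gamma^2\kappa)^{t+1-t_*}H.$$
Both bounds decay geometrically in $|t-t_*|$. Since $g_t\le1+|t-t_*|$, it follows that $v\le CH/n$. Finally, $\sigma\sqrt{H/n}=\eta h_*^{1+\theta D}$.

Substituting (13), (15) and (19) into (9) proves the theorem. ∎

### A.4 Lower Bound for Intervals

**Proof of Theorem 6.** Take $\mathcal S=[0,1]^D$ and $\mathcal A=\{0,1\}$, with metric $\max\{\|s-\tilde s\|_\infty,|a-\tilde a|\}$. The initial state is uniform, and $\pi$ always plays action 1.

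- If $1<\kappa<\infty$, let $\rho=\kappa^{-1/D}$. Action 1 maps $s$ to $\rho s$. Action 0 draws the next state uniformly from $\mathcal S\setminus\rho\mathcal S$. The behavior policy $\pi_b$ plays action 1 with probability $1/\kappa$.
- If $\kappa=\infty$, use the same dynamics with $\rho=0$, and let $\pi_b$ be uniform.
- If $\kappa=1$, both actions lead to a uniform state, and $\pi_b$ is uniform.

Let $\mu$ be the uniform state law combined with $\pi_b$. In the first case, $\mu$ is stationary and $\pi\le\kappa\pi_b$. The trajectory mixes geometrically, because action 0 resets the state. In all cases, i.i.d. sampling satisfies Assumptions 2 and 3 for some $L=L(D,\kappa)$.

Let $M_g$ be the model with reward $N(g(s),\sigma^2)$ after action 1, independent of the next state, and reward zero after action 0. Our instance is $M_0$, for which $Q^\pi=0$. We bound the expected length below by a multiple of each term of (6). Each argument applies to both i.i.d. data and the stationary trajectory.

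**The term $\eta n^{-1/D}$.** Condition on all $(x_i,s_i')$, and note that the $x_i$ are almost surely distinct. Choose a deterministic transition map $F$ with $F(x_i)=s_i'$, and consider the rule that queries $x_1,\dots,x_n$ in order. With this map, this rule and the rewards of $M_0$, the data have exactly the conditional law, and the expected reward is zero.

Let $Z=\{s_i,s_i':i\in[n]\}$ and $f(s)=\eta\operatorname{dist}(s,Z)$. Add $f(s)-\gamma f(F(s,a))$ to the reward at $(s,a)$. The new Q-function is $f(s)$, which belongs to $\mathcal F_\eta$. The added reward vanishes at every $x_i$, so the data law does not change.

Both auxiliary models satisfy Assumption 1. A $\delta$-valid interval therefore contains both $0$ and $\int f$ with conditional probability at least $1-2\delta\ge1/2$.

Balls of radius $u=\frac12(4n)^{-1/D}$ about the points of $Z$ have total volume at most $1/2$. Hence $\int f\ge\eta u/2$, and the expected length is at least $\eta u/4$. This finishes the proof if $\sigma=0$.

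**A two-point bound.** Let $\sigma>0$. Suppose that $M_g$ satisfies Assumption 1 and
$$n\int g^2\le\sigma^2/4.\tag{20}$$
The models $M_0$ and $M_g$ differ only in their Gaussian reward means. The Kullback–Leibler divergence between their data laws is thus at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Under $M_0$, a $\delta$-valid interval therefore contains both $0$ and $R^\pi(M_g)$ with probability at least $1-2\delta-1/4\ge1/4$. Its expected length is at least $|R^\pi(M_g)|/4$.

**The term $\sigma n^{-1/2}$.** Take the constant function $g^{(1)}=\sigma/(2\sqrt n)$, which satisfies (20). Then $Q^\pi(s,1)=g^{(1)}/(1-\gamma)$ and $Q^\pi(s,0)=\gamma g^{(1)}/(1-\gamma)$. These differ by $g^{(1)}\le\eta$, so Assumption 1 holds. The expected reward is at least $\sigma/(2\sqrt n)$.

**The term $\eta h_*^{1+\theta D}$.** We may assume $\kappa>1$. If $\sigma<\eta h_*$, the definition of $h_*$ gives $h_*<n^{-1/D}$, and the first term already dominates. So assume also that $\sigma\ge\eta h_*$. Define
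$$g^{(2)}(s)=\tfrac12(1-\gamma)\eta\,(h_*-\|s\|_\infty)_+,\qquad V(s)=\sum_{t\ge0}\gamma^tg^{(2)}(\rho^ts).$$
Condition (20) holds because $n\eta^2h_*^{D+2}=\sigma^2$.

The function $V$ is $\eta/2$-Lipschitz, with values in $[0,\eta h_*/2]$. We have $Q^\pi(s,1)=V(s)$ and $Q^\pi(s,0)=\gamma\bar V$, where $\bar V$ is the mean of $V$ on $\mathcal S\setminus\rho\mathcal S$. Thus $Q^\pi\in\mathcal F_\eta$. The noise after action 1 is $N(0,\sigma^2)$. After action 0, it lies in an interval of length $\eta h_*/2\le\sigma$. Hence Assumption 1 holds.

Let $t\ge1$ be the least integer with $\rho^t\le h_*/2$. For finite $\kappa$, we have $\gamma=\rho^{\theta D}$, so $\gamma^t\ge\gamma(h_*/2)^{\theta D}$. This also holds for $\kappa=\infty$, where $t=1$ and $\theta=0$. Keeping only term $t$ in the series gives, for every $s$,
$$V(s)\ge\tfrac14\gamma^t(1-\gamma)\eta h_*\ge c\,\eta h_*^{1+\theta D}.\tag{21}$$
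The expected reward is $\int V$, so the two-point bound completes the proof. ∎

### A.5 Lower Bound for Point Estimators

**Proof of Theorem 7.** We use a single action and the state space $[0,1]^D\times\{0,1,2,3\}$. Each of the four *layers* carries the supremum metric, and points in different layers are at distance one.

We apply Le Cam's method in the following form. Suppose that $R^\pi$ is constant under each of two priors, and that the two mixture laws of the data are within total variation $1/2$. Then, on some instance, any estimator errs by at least half the difference of the two values with probability at least $1/4$. It suffices to construct such priors for each of the three terms.

**The terms $n^{-1/2}$ and $n^{-(1+\theta D)/(D+2)}$.** Let $g$ be $0$, $g^{(1)}$ or $g^{(2)}$ from Appendix A.4. Keep $\rho$ as defined there, put $V(s)=\sum_t\gamma^tg(\rho^ts)$, and let $\bar V$ be its mean on $[0,1]^D\setminus[0,\rho]^D$. Set $\zeta=\gamma\bar V/4$. For large $n$, we have $0\le V\le\min\{\eta,\sigma\}$.

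Divide layer 1 into $N=4n^2$ pairs of sets, all of equal volume. Form a random set $U$ by choosing one member of each pair with an independent fair coin. The initial law is uniform on layer 0, and the dynamics are as follows.

- Layer 0 moves to a uniform point of $U$, with reward zero.
- A point of $U$ moves to a uniform point of layer 3, with a reward in $\{\pm\sigma\}$ of mean $\zeta$.
- Any other point of layer 1 has two equally likely outcomes. It moves to a uniform point of layer 3, with a reward in $\{\pm\sigma\}$ of mean $-2\zeta$. Or it moves to a uniform point of $[0,1]^D\setminus[0,\rho]^D$ in layer 2, with reward zero.
- Layer 2 follows $s\mapsto\rho s$, with reward $N(g(s),\sigma^2)$.
- Points of layer 3 stay fixed, with reward zero.

Since $-\zeta+\gamma\bar V/2=\zeta$, the Q-function on the four layers is $\gamma\zeta$, $\zeta$, $V$ and $0$. It belongs to $\mathcal F_\eta$. On layer 1, the Bellman target lies in $[-\sigma,\sigma]$, so Hoeffding's lemma gives the noise condition. On the other layers, the noise is zero or $N(0,\sigma^2)$.

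Let $\mu$ be uniform within layers, with layer masses proportional to $(e/2,e,1,1)$, where $e=\min\{1,\kappa-1\}$. For finite $\kappa$, in the same units, the density of $\mu\mathcal P^\pi$ on the four layers is at most
$$0,\qquad e,\qquad \max\Big\{\kappa,\ \frac{e}{4(1-1/\kappa)}\Big\}=\kappa,\qquad 1+\tfrac34e\le\kappa.$$
Hence $\mu\mathcal P^\pi\le\kappa\mu$. The target process is uniform on layer 0, then on $U$, and then on layer 3. All its marginals are therefore at most $L\mu$, and Assumption 2 holds, for some $L=L(D,\kappa)$.

Compare the prior with $g=0$ to the prior with $g=g^{(1)}$ or $g^{(2)}$. Each sample touches at most one pair of layer 1, through its starting state or its next state. Condition on the starting layers and the pairs touched. The law of these labels depends on neither $g$ nor $U$. The pairs touched are distinct except with probability at most $n^2/N=1/4$.

When they are distinct, the samples remain independent after averaging over $U$. A sample from layer 0 has its next state uniform on its pair. A sample from layer 1 starts uniformly on its pair and moves to layer 2 with probability $1/4$. Otherwise it moves to layer 3, with a reward in $\{\pm\sigma\}$ whose mean is zero, because $\frac12\zeta+\frac14(-2\zeta)=0$.

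Thus only the samples from layer 2 depend on $g$. By (20), they contribute at most $1/4$ in total variation. The two mixtures are therefore within $1/2$. Their expected rewards differ by $\gamma^2\bar V/4$, which has order $n^{-1/2}$ for $g^{(1)}$. By (21), it is at least $c\,n^{-(1+\theta D)/(D+2)}$ for $g^{(2)}$.

**The term $n^{-1/D}\exp(-C\sqrt{\log n})$.** Now let $\mu$ be uniform on all four layers. Put $K=\lceil\sqrt{\log n}\rceil+1$. Let $M$ be the least multiple of $K$ such that $N:=4M^D\ge n\exp(2K)$. Then $M\le n^{1/D}\exp(3K)$.

Divide the space into $N$ cubes of side $1/M$, and group them into chains of $K$ cubes. Within a chain, write $(k,u)$ for the point at offset $u$ from the center of cube $k$. Define the odd function
$$\phi(u)=\operatorname{sign}(u_1)\min\Big\{|u_1|,\ \frac1{2M}-\|u\|_\infty\Big\}.$$
Each chain has its own signs $z_1,\dots,z_K\in\{\pm1\}$, which define the dynamics.

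- For $k<K$, the point $(k,u)$ moves to $(k+1,z_ku)$, with reward zero.
- The point $(K,u)$ receives reward $z_K\eta\phi(u)$ and moves to $(1,\pm u)$, with a fresh fair sign.
- Points on cube boundaries stay fixed, with reward zero.

These dynamics preserve $\mu$. Since $\phi$ is odd, the Bellman equation is solved by
$$Q^\pi(k,u)=\gamma^{K-k}z_k\cdots z_K\,\eta\,\phi(u).$$
This function is $\eta$-Lipschitz on each cube and vanishes on cube boundaries, so it is $\eta$-Lipschitz on each layer. It is bounded by $\eta/(4M)$ in absolute value, so it belongs to $\mathcal F_\eta$. The noise is at most $\eta/(4M)\le\sigma$ in absolute value for large $n$.

Let the initial law have density $1+\operatorname{sign}(u_1)$ with respect to $\mu$ on the first cube of each chain, and density one elsewhere. All target marginals are then at most $2\mu$, and Assumptions 1–3 hold.

Under the first prior, the sign vectors of different chains are independent and uniform subject to $z_1\cdots z_K=1$. Under the second, the product is $-1$. The mean of $|\phi|$ on a cube is $c_D/M$ for a constant $c_D>0$. The two expected rewards are therefore
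$$\pm\frac{c_D\,\eta\,\gamma^{K-1}}{KM},$$
and they differ by at least $c\,n^{-1/D}\exp(-C\sqrt{\log n})$.

A sample starting in cube $k$ depends only on that cube's sign $z_k$. Any $K-1$ signs of a chain are independent and uniform under both priors. Given the starting states, the two data laws thus coincide unless every cube of some chain contains a sample. That event has probability at most
$$\frac NK\Big(\frac nN\Big)^K\le n\exp\big(-2K(K-1)\big)\le\frac1n.$$
Le Cam's method gives the remaining term. ∎
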